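# Differentially Private Formation Control: The Exact Limit of Co-Design in Large Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hawkins and Hale reduce the error of differentially private formation control by choosing edge weights and privacy parameters together. We determine how far this can go for their controller in large networks of identical agents, when the update matrix is nonnegative and any topology of maximum degree $\Delta\ge3$ may be used. Under their privacy cost $\sum_i\epsilon_i^2$, we find the exact limit of the least steady-state error at every privacy level. It is attained by equal privacy parameters and equal weights on a random regular graph, and every asymptotically optimal design is nearly uniform. As privacy becomes strong, the best guarantee available from their error bound exceeds this optimum by an explicit factor, which is about $7.14$ for $\Delta=3$. Finally, the quadratic cost is a threshold. For the cost $\sum_i\epsilon_i^p$ with $p<2$, strong privacy and large $\Delta$, unequal privacy lowers the optimal error by a factor asymptotic to $\Delta^{1/p-1/2}$.

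## 1 Introduction

Agents that hold a formation must keep telling their neighbors where they are. They can protect their trajectories by adding noise to these messages, which gives differential privacy [3] but degrades the formation. The damage done by one agent's noise depends on its position in the network. Hawkins and Hale [1] therefore proposed to design the network and the privacy parameters jointly. They bound the steady-state error using the algebraic connectivity, and they compute stationary points of a biconvex program built on that bound.

This leaves open how small the true error can be, and whether it pays to treat agents unequally. Symmetry does not settle the second question even for identical agents, because the exact problem is not convex. For example, a few hubs could give up some privacy and serve as accurate references for everyone else.

We answer both questions for large networks of bounded degree. Let $s^2$ be the process noise variance, and let $\sigma^2$ be the privacy noise variance when the privacy budget is shared equally. Under the quadratic privacy cost of [1], we compute the optimal error exactly. For strong privacy it is
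$$\frac{\sqrt{\Delta-1}}{\Delta-2}\,\sigma s+O(s^2),$$
and no arrangement of hubs, weights and privacy parameters does better.

The closest work is [1] and its precursor [2], which gives design guidelines for a prescribed topology and a common privacy level. Optimal noise selection has been studied for private initial states in consensus [4], and privacy budget allocation has been studied for distributed estimation [5]. Recent work on formations obtains privacy from channel noise [6]. To our knowledge, the joint optimum over topologies, weights and trajectory-level privacy parameters has not been determined before.

More is known about consensus when the noise is fixed. Weight design on a given graph is convex [7], and scaling laws are known for many graph families [8, 9]. Yazıcıoğlu, Abbas and Shabbir [10] show that random $\Delta$-regular graphs are asymptotically within a factor $\Delta/(\Delta-2\sqrt{\Delta-1})$ of optimal among unweighted graphs of average degree $\Delta$. Johnson and Walters [11] show that irregular graphs beat them at average degree three. In our problem the noise passes through the weights, and its variances are decision variables. The error is then no longer a function of the Laplacian spectrum.

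For the controller of [1], with identical agents, a nonnegative update matrix and $N\to\infty$, our contributions are the following.

- We find the exact optimal error under a quadratic privacy budget, a weight budget and a degree bound. We also show that every asymptotically optimal design is nearly uniform (Theorems 1 and 2).
- We find the exact factor by which the guarantee of [1] can be improved in the limit of strong privacy (Theorem 3).
- For privacy costs with exponent $p\le2$, we give a lower bound and a hierarchical network that matches it for strong privacy and large degree (Theorem 4).

The main difficulty is that optimizing the privacy parameters leaves an average of *square roots* of noise gains. This favors uneven networks and defeats the usual argument of averaging the weights. We pass to the universal covering tree, as is standard for Alon–Boppana bounds [14], and change variables from the weights to the tree's Green functions, using identities due to Aomoto [12]. In the new variables Jensen's inequality applies in the direction we need.

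Section 2 gives background and Section 3 states the problem. Section 4 finds the optimal error, Section 5 draws consequences for co-design, Section 6 gives numerical examples, and Section 7 concludes.

*Notation:* We write $\langle f_i\rangle=\frac1N\sum_{i=1}^Nf_i$ and $\operatorname{Var}(f_i)=\langle f_i^2\rangle-\langle f_i\rangle^2$. The $i$th standard basis vector is $\chi_i$, the all-ones vector is $\mathbf 1$, and $\Pi=I-\frac1N\mathbf 1\mathbf 1^T$. The norm $\|\cdot\|$ is Euclidean. Unless stated otherwise, $o(1)$ refers to $N\to\infty$ with all other parameters fixed.

## 2 Background and Preliminaries

### 2.1 Graph Theory Background

Agents $1,\dots,N$ are the nodes of a graph $\mathcal G$ with edge weights $w_{ij}=w_{ji}>0$. We absorb the stepsize $\gamma$ of [1] into the weights. Agent $i$ has neighbor set $N_i$ and weighted degree $d_i=\sum_jw_{ij}$, and we set $\bar d=\langle d_i\rangle$. The weighted adjacency matrix is $A$, with columns $a_i$. We write $D=\operatorname{diag}(d_i)$, $L=D-A$ and $P=I-L$, and $\lambda_2$ is the second smallest eigenvalue of $L$.

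**Assumption 1.** The graph $\mathcal G$ is simple, undirected and connected. For a fixed integer $\Delta\ge3$, every agent has $|N_i|\le\Delta$ and $d_i\le1$.

The condition $d_i\le1$ says that $P$ is doubly stochastic, which the analysis in [1] also uses. We set $\rho=2\sqrt{\Delta-1}/\Delta$. The adjacency operator of the infinite $\Delta$-regular tree, divided by $\Delta$, has norm $\rho<1$. Let $\mu$ be its spectral measure at a node.

**Lemma 1 (McKay [17], Friedman [18]).** For large $N$ with $\Delta N$ even there are connected $\Delta$-regular graphs $\mathcal H_N$ whose adjacency eigenvalues $\Delta,\Delta x_2,\dots,\Delta x_N$ have two properties. First, $\max_\ell|x_\ell|\le\rho+o(1)$. Second, the empirical distribution of the $x_\ell$ converges weakly to $\mu$. Uniformly random $\Delta$-regular graphs have both properties in probability.

The *universal cover* $\mathcal T$ of $\mathcal G$ is the tree of non-backtracking walks from a fixed node. Mapping a walk to its endpoint is a bijection on each neighborhood, so $\mathcal T$ inherits weights from $\mathcal G$. We write $\tilde A,\tilde D,\tilde P$ for the resulting operators on $\ell^2(\mathcal T)$. For each $i$ we fix a lift $\tilde\imath$, let $\tilde\chi_i$ be its indicator, and put $\tilde a_i=\tilde A\tilde\chi_i$. Any two lifts of a node, or of a directed edge, are related by a weight-preserving automorphism of $\mathcal T$ that commutes with the covering map.

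### 2.2 Differential Privacy Background

Two trajectories are adjacent if their $\ell_2$ distance is at most $b$. For $\delta\in(0,\frac12)$, let $K_\delta>0$ be the upper $\delta$-quantile of the standard normal distribution, and define
$$\kappa(\epsilon)=\frac b{2\epsilon}\Big(K_\delta+\sqrt{K_\delta^2+2\epsilon}\Big).$$

**Lemma 2 (Gaussian mechanism [3]).** Adding i.i.d. $\mathcal N(0,\sigma_i^2)$ noise with $\sigma_i=\kappa(\epsilon_i)$ to a trajectory makes it $(\epsilon_i,\delta)$-differentially private.

We use this calibration throughout, as [1] does. Note that $\kappa(\epsilon)\ge bK_\delta/\epsilon$, and that the ratio of the two sides tends to $1$ as $\epsilon\to0$.

## 3 Problem Formulation

### 3.1 Private Formation Dynamics

The coordinates of the state decouple, so we take states to be scalar. In higher dimensions every error below is multiplied by the dimension.

**Assumption 2.** All agents have the same $b$, the same $\delta$, and the same process noise variance $s^2>0$.

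After the desired formation is subtracted, the network dynamics [1, Lemma 2] are
$$x(k+1)=Px(k)+Av(k)+n(k),$$
where the privacy noises $v_i(k)\sim\mathcal N(0,\sigma_i^2)$ and process noises $n_i(k)\sim\mathcal N(0,s^2)$ are independent. Summing their contributions gives the steady-state error
$$e_{ss}=\lim_{k\to\infty}\tfrac1N\mathbb E\|\Pi x(k)\|^2=\tfrac12\langle\sigma_i^2X_i+s^2Y_i\rangle, \tag{1}$$
where
$$X_i=2\sum_{k\ge0}\|\Pi P^ka_i\|^2,\qquad Y_i=2\sum_{k\ge0}\|\Pi P^k\chi_i\|^2. \tag{2}$$
If $P$ is periodic then $e_{ss}=\infty$.

### 3.2 Problem Statement

**Definition 1 (Admissible design).** Fix an exponent $p>0$, a privacy budget $\epsilon>0$ and a weight budget $\beta\in(0,1]$. A *design* is a weighted graph satisfying Assumption 1, together with parameters $\epsilon_1,\dots,\epsilon_N>0$. It is *$p$-admissible* if
$$\langle\epsilon_i^p\rangle\le\epsilon^p\qquad\text{and}\qquad\bar d\le\beta .$$
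We write $\sigma=\kappa(\epsilon)$ and $E_p(\epsilon)=\liminf_{N\to\infty}\inf e_{ss}$, where the infimum is over $p$-admissible designs with $N$ agents.

The privacy cost in [1] has $p=2$, and its weight budget $B$ corresponds to $\beta=\min\{1,2\gamma B/N\}$.

**Problem 1.** Under Assumptions 1 and 2:

i. Compute $E_2(\epsilon)$ and describe the designs that attain it.

ii. Compare it with the best guarantee that the error bound of [1] can give.

iii. Determine how the answer depends on $p$.

**Remark 1.** The program in [1] also prescribes a graph of allowed edges, caps each $\epsilon_i$, and rewards a large $\lambda_2$. Our lower bounds apply to every admissible design it can return. Our matching constructions use the freedom to choose the topology.

## 4 Optimal Performance of Differentially Private Formation Control

This section solves Problem 1.i.

### 4.1 Connections with Green Functions on Trees

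Given $m_1,\dots,m_N>0$, let $M$ be the diagonal operator on $\ell^2(\mathcal T)$ that equals $m_i$ on the lifts of $i$. Suppose that $\|M^{-1/2}\tilde AM^{-1/2}\|<1$. This holds when $m_i>d_i$ for all $i$, because $-\tilde D\preceq\tilde A\preceq\tilde D$. The Neumann series shows that $R=(M-\tilde A)^{-1}$ is positive definite and has nonnegative entries. Using adjacent lifts $\tilde\imath,\tilde\jmath$ for each edge $ij$, define
$$g_i=R_{\tilde\imath\tilde\imath},\qquad\psi_i=g_i^{-1/2},\qquad t_{ij}=t_{ji}=w_{ij}R_{\tilde\imath\tilde\jmath},\qquad t_i=\sum_{j\in N_i}t_{ij},$$
and let $S_{ij}=\sqrt{t_{ij}(1+t_{ij})}$. The identities below are a form of Aomoto's equations [12]; see also [13].

**Lemma 3.** For every node $i$ and edge $ij$,
$$m_i=\psi_i^2(1+t_i),\qquad\tilde a_i^TR\tilde a_i=m_it_i, \tag{3}$$
$$w_{ij}=\psi_i\psi_jS_{ij},\qquad\sum_{j\in N_i}S_{ij}\le\sqrt{t_i(t_i+\Delta)}. \tag{4}$$

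*Proof.* See Appendix A.1. ∎

For $\eta\in(0,1]$ we use two choices of $m$, marked by superscripts:
$$m_i^+=d_i+\eta,\qquad m_i^-=2-d_i+\eta .$$

**Lemma 4.** For $f\in\{\chi_i,a_i\}$ and $k\ge0$, we have $\|\Pi P^kf\|^2\ge\|\tilde P^k\tilde f\|^2-1/N$. Moreover,
$$X_i\ge m_i^+t_i^++m_i^-t_i^--\frac2{\eta N},\qquad Y_i\ge g_i^++g_i^--\frac2{\eta N}.$$

*Proof.* See Appendix A.2. ∎

The next two lemmas are the core of the argument. The first uses
$$\Phi(y)=y\sqrt{y^2+\Delta}-y^2,\qquad y_*=(\Delta-2)^{-1/2}.$$
Since $\Phi(y)=\frac\Delta2\big(1-e^{-2\operatorname{arsinh}(y/\sqrt\Delta)}\big)$, the function $\Phi$ is concave on $[0,\infty)$ and has positive derivative. Also $\Phi(y_*)=1$.

**Lemma 5.** Take $m=m^+$, and set $\bar\psi=\langle\psi_i\rangle$ and $y=\langle\psi_i\sqrt{t_i}\rangle/\bar\psi$. Then
$$\Phi(y)\ge1-\eta\langle g_i\rangle,\qquad\langle\sqrt{m_it_i}\rangle\ge\bar\psi\,y\sqrt{1+y^2},\qquad\langle g_i\rangle\ge\bar\psi^{-2},$$
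and
$$\bar d+\eta=\bar\psi^2(1+y^2)+\operatorname{Var}(\psi_i)+\operatorname{Var}(\psi_i\sqrt{t_i}). \tag{5}$$

*Proof.* See Appendix A.3. ∎

For the second lemma, let $\varphi(t)=\sqrt{t(t+\Delta)}/(1+t)$. In terms of $q=\sqrt{t/(1+t)}$,
$$\varphi(t)=q\sqrt{\Delta-(\Delta-1)q^2}. \tag{6}$$
Thus $\varphi$ increases from $0$ to $1$ on $[0,y_*^2]$ and exceeds $1$ afterwards. For $x\in[0,1]$, the unique solution of $\varphi(t)=x$ is
$$\theta(x)=\frac{2x^2}{\Delta-2x^2+\sqrt{\Delta^2-4(\Delta-1)x^2}}, \tag{7}$$
and $\varphi(t)\ge x$ if and only if $t\ge\theta(x)$. The denominator in (7) decreases to $2(\Delta-2)$ at $x=1$, and $\theta$ is smooth on $[0,1]$.

**Lemma 6.** Take $m=m^-$, and set $\bar m=2-\bar d+\eta$. Then
$$\langle\sqrt{m_it_i}\rangle^2\ge\bar m\,\theta(\bar d/\bar m),\qquad\langle g_i\rangle\ge\frac{1+\theta(\bar d/\bar m)}{\bar m}.$$

*Proof.* See Appendix A.4. ∎

### 4.2 The Exact Optimum

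The privacy budget enters through the following fact.

**Lemma 7.** If $p\ge2$, every $p$-admissible design has $\langle\sigma_i^{-2}\rangle\le\sigma^{-2}$. Consequently $\langle\sigma_i^2f_i^2\rangle\ge\sigma^2\langle f_i\rangle^2$ for every $f\in\mathbb R^N$.

*Proof.* The power mean inequality gives $\langle\epsilon_i^2\rangle\le\epsilon^2$. With $\tau_i=b^2/\sigma_i^2$, inverting $\kappa$ gives $\epsilon_i^2=K_\delta^2\tau_i+K_\delta\tau_i^{3/2}+\tau_i^2/4$. This is convex and increasing in $\tau_i$, so Jensen's inequality proves the first claim. The second follows from Cauchy–Schwarz. ∎

For $u\in(0,1]$, write $\theta_u=\theta\big(u/(2-u)\big)$ and define
$$\mathcal X(u)=\frac u{\Delta-2}+(2-u)\theta_u,\qquad\mathcal Y(u)=\frac{\Delta-1}{(\Delta-2)u}+\frac{1+\theta_u}{2-u},$$
$$F(u)=\tfrac12\big(\sigma^2\mathcal X(u)+s^2\mathcal Y(u)\big).$$

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $p\ge2$. Then $F$ has a unique minimizer $u^*$ on $(0,\beta]$, and the following statements hold.

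(a) Every $p$-admissible design satisfies $e_{ss}\ge F(u^*)-CN^{-1/3}$, where $C$ depends only on $\Delta,\sigma,s,\beta$.

(b) The graphs $\mathcal H_N$, with all weights equal to $u^*/\Delta$ and all $\epsilon_i=\epsilon$, satisfy $e_{ss}\to F(u^*)$.

Hence $E_p(\epsilon)=F(u^*)$.

*Proof.* See Appendix B. ∎

The optimum has a simple form when privacy is strong. If $\sigma\beta\ge s\sqrt{\Delta-1}$, then
$$0\le E_2(\epsilon)-\frac{\sqrt{\Delta-1}}{\Delta-2}\,\sigma s\le2s^2. \tag{8}$$
The lower bound is the AM–GM inequality applied to the first terms of $\mathcal X$ and $\mathcal Y$. For the upper bound, take $u=s\sqrt{\Delta-1}/\sigma$ and use $\theta(x)\le x^2/(\Delta-2)$.

The next result shows that unequal designs cannot even tie with uniform ones.

**Theorem 2.** In the setting of Theorem 1, consider $p$-admissible designs with $N\to\infty$ and $e_{ss}\to F(u^*)$. For every $\xi>0$, all but $o(N)$ agents $i$ satisfy
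$$|N_i|=\Delta,\qquad\max_{j\in N_i}|w_{ij}-u^*/\Delta|\le\xi,\qquad|\epsilon_i-\epsilon|\le\xi .$$

*Proof.* See Appendix C. ∎

## 5 Limits of Privacy and Network Co-Design

### 5.1 The Connectivity Bound (Solution to Problem 1.ii)

The program in [1] certifies performance through
$$U=\frac{\big\langle\sigma_i^2\big(\sum_jw_{ij}^2-d_i^2/N\big)\big\rangle+(1-1/N)s^2}{\lambda_2(2-\lambda_2)} .$$
This is the expression obtained in the proof of [1, Theorem 2]. The printed statement of that theorem has $\sigma_i$ in place of $\sigma_i^2$. Define $U^*(\epsilon)$ in the same way as $E_2(\epsilon)$, with $U$ in place of $e_{ss}$.

We need a weighted Alon–Boppana bound. It follows from Nilli's argument [15] by averaging over the root, a device also used in [16], and we do not claim it as new.

**Lemma 8.** Uniformly over graphs satisfying Assumption 1, $\lambda_2\le(1-\rho+o(1))\,\bar d$.

*Proof.* See Appendix A.5. ∎

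**Theorem 3.** Under Assumptions 1 and 2,
$$U^*(\epsilon)\ge\frac{\sqrt\Delta}{\Delta-2\sqrt{\Delta-1}}\,\sigma s\quad\text{for all }\epsilon>0,$$
and
$$\lim_{\epsilon\to0}\frac{U^*(\epsilon)}{E_2(\epsilon)}=\Gamma_\Delta:=\sqrt{\frac\Delta{\Delta-1}}\cdot\frac{\sqrt{\Delta-1}+1}{\sqrt{\Delta-1}-1}.$$

*Proof.* We have $\sum_jw_{ij}^2\ge d_i^2/\Delta$. By Lemma 7, the numerator of $U$ is at least
$$(1-o(1))\big(\sigma^2\bar d^{\,2}/\Delta+s^2\big)\ge(1-o(1))\,2\sigma s\bar d/\sqrt\Delta .$$
By Lemma 8, the denominator is at most $2(1-\rho+o(1))\bar d$. This proves the lower bound.

For small $\epsilon$, put $u=s\sqrt\Delta/\sigma\le\beta$. Use $\mathcal H_N$ with weights $u/\Delta$ and $\epsilon_i=\epsilon$. Lemmas 1 and 8 give $\lambda_2\to u(1-\rho)$, so $U$ converges to the lower bound divided by $1-u(1-\rho)/2$. As $\epsilon\to0$ we have $u\to0$, and (8) gives the stated limit. ∎

Thus, for strong privacy, the guarantee of [1] can be improved by the factor $\Gamma_\Delta$. No sharper analysis or better solver for this controller can gain more.

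### 5.2 The Role of the Privacy Cost (Solution to Problem 1.iii)

Hawkins and Hale note that their method accepts any convex privacy cost, which includes $\sum_i\epsilon_i^p$ for $p\ge1$. The choice turns out to decide whether co-design should treat agents equally.

**Theorem 4.** Let Assumptions 1 and 2 hold, and fix $0<p\le2$.

(a) For all $\epsilon>0$, we have $E_p(\epsilon)\ge(bK_\delta/\epsilon)\,s\,\Delta^{-1/p}$.

(b) For $\Delta\ge5$ there are constants $C_{p,\Delta}$, which tend to $1$ as $\Delta\to\infty$, such that
$$\Delta^{-1/p}\le\liminf_{\epsilon\to0}\frac{E_p(\epsilon)}{\sigma s}\le\limsup_{\epsilon\to0}\frac{E_p(\epsilon)}{\sigma s}\le C_{p,\Delta}\,\Delta^{-1/p}.$$
The upper bound is achieved by networks with at most $(1+1/\Delta)N$ edges.

(c) Fix $\zeta\ge1$. Every design with at most $\zeta N$ edges and all $\epsilon_i=\epsilon$ satisfies $e_{ss}\ge\sigma s/\sqrt{2\zeta}-o(1)$.

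*Proof.* See Appendix D. ∎

Taking $N\to\infty$, then $\epsilon\to0$, then $\Delta\to\infty$ gives two conclusions.

First, the best equal-privacy design has error asymptotic to $\sigma s\Delta^{-1/2}$, by Theorem 1 and (8). Unequal privacy therefore gains a factor asymptotic to $\Delta^{1/p-1/2}$ when $p<2$. So $p=2$ is the smallest exponent for which Theorem 1 holds at every degree.

Second, at $p=2$ unequal privacy saves links. The networks in (b) have asymptotically optimal error with about $N$ edges, whereas $\mathcal H_N$ has $\Delta N/2$. By (c), equal privacy with so few edges loses a factor of at least about $\sqrt{\Delta/2}$.

## 6 Numerical Examples

These examples evaluate the formulas above in the large-network limit with $p=2$.

*Example 1: (Optimal and certified error)* The table gives limits as $\epsilon\to0$.

| $\Delta$ | Optimal, $E_2/(\sigma s)$ | Certified by [1], $U^*/(\sigma s)$ | $\Gamma_\Delta$ |
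|---|---|---|---|
| 3 | 1.414 | 10.095 | 7.14 |
| 4 | 0.866 | 3.732 | 4.31 |
| 5 | 0.667 | 2.236 | 3.35 |
| 10 | 0.375 | 0.791 | 2.11 |

The gap is largest for the sparsest networks. △

*Example 2: (Privacy at a required accuracy)* Let $\Delta=3$, $b=\beta=1$, $\delta=0.05$ and $s=0.1$, and require an error of at most $2$. By (8), $\sigma=14$ is feasible and $\sigma=14.15$ is not. The least root-mean-square privacy parameter therefore lies between $0.118$ and $0.121$. By Theorem 3, the constraint $U\le2$ forces $\sigma<1.99$, and hence a root-mean-square privacy parameter above $0.95$. △

## 7 Conclusions

We found the optimal error of the Hawkins–Hale controller in large bounded-degree networks of identical agents with nonnegative updates. Under a quadratic privacy cost, uniform designs are optimal, and for strong privacy the connectivity bound loses exactly the factor $\Gamma_\Delta$. Under any smaller exponent, hierarchies do better once the degree is large and privacy is strong. Exact optima for agents with different process noise, for directed or signed weights, and for $p<2$ at a fixed degree are not determined here.

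## Appendix A: Proofs of Supporting Lemmas

### A.1 Proof of Lemma 3

The $(\tilde\imath,\tilde\imath)$ entry of $(M-\tilde A)R=I$ is $m_ig_i-t_i=1$. Also $R\tilde a_i=m_iR\tilde\chi_i-\tilde\chi_i$, and taking the inner product with $\tilde a_i$ gives $m_it_i$. This proves (3).

The inverse of the $2\times2$ block of $R$ on $\{\tilde\imath,\tilde\jmath\}$ is the Schur complement of $M-\tilde A$ onto these two nodes. Since $\mathcal T$ is a tree, no component of $\mathcal T\setminus\{\tilde\imath,\tilde\jmath\}$ is adjacent to both. The off-diagonal entry of the Schur complement is therefore $-w_{ij}$, so
$$w_{ij}=\frac{R_{\tilde\imath\tilde\jmath}}{g_ig_j-R_{\tilde\imath\tilde\jmath}^2}.$$
Rearranging gives $w_{ij}^2g_ig_j=t_{ij}(1+t_{ij})$. The inequality in (4) follows from Cauchy–Schwarz and $|N_i|\le\Delta$. ∎

### A.2 Proof of Lemma 4

The $j$th entry of $P^kf$ is the sum of the entries of $\tilde P^k\tilde f$ over the lifts of $j$. These entries are nonnegative by Assumption 1, so $\|P^kf\|\ge\|\tilde P^k\tilde f\|$. Also $\|\Pi P^kf\|^2=\|P^kf\|^2-(\mathbf 1^Tf)^2/N$ and $0\le\mathbf 1^Tf\le1$. This proves the first claim.

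Let $z=1+\eta$. Multiply the first claim by $2z^{-2k-1}\le2$ and sum over $k$. Since $\|\tilde P\|\le1$ and $\sum_k2z^{-2k-1}\le2/\eta$,
$$2\sum_k\|\Pi P^kf\|^2\ge\tilde f^T\big[(zI-\tilde P)^{-1}+(zI+\tilde P)^{-1}\big]\tilde f-\frac2{\eta N}.$$
Here $zI-\tilde P=M^+-\tilde A$ and $zI+\tilde P=M^-+\tilde A$. Changing signs on one side of the bipartition of $\mathcal T$ turns the second operator into $M^--\tilde A$, and changes $\tilde f$ by at most an overall sign. Now apply (3). ∎

### A.3 Proof of Lemma 5

Jensen's inequality gives $\langle g_i\rangle=\langle\psi_i^{-2}\rangle\ge\bar\psi^{-2}$. Averaging $d_i+\eta=\psi_i^2+\psi_i^2t_i$ gives (5).

By (4), $w_{ij}/\psi_j=\psi_iS_{ij}$. We sum over ordered pairs, grouping the left side by $j$ and the right side by $i$, to find
$$\langle d_i/\psi_i\rangle\le\big\langle\psi_i\sqrt{t_i(t_i+\Delta)}\big\rangle .$$
Substituting $d_i=\psi_i^2(1+t_i)-\eta$ yields
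$$\bar\psi-\eta\langle1/\psi_i\rangle\le\langle\psi_i\Phi(\sqrt{t_i})\rangle\le\bar\psi\,\Phi(y).$$
The last step is Jensen's inequality with probabilities $\psi_i/(N\bar\psi)$. Both $\langle1/\psi_i\rangle$ and $1/\bar\psi$ are at most $\langle g_i\rangle^{1/2}$, so $\Phi(y)\ge1-\eta\langle g_i\rangle$.

Finally, $\sqrt{m_it_i}=\psi_i\sqrt{t_i}\sqrt{1+t_i}$, and $x\mapsto x\sqrt{1+x^2}$ is convex on $[0,\infty)$. Jensen's inequality with the same probabilities gives the remaining bound. ∎

### A.4 Proof of Lemma 6

Let $f\in\mathbb R^N$. By (4), $w_{ij}f_if_j\le\frac12S_{ij}(\psi_i^2f_i^2+\psi_j^2f_j^2)$. Summing and using Lemma 3 again gives
$$\frac1N\sum_{i,j}w_{ij}f_if_j\le\big\langle f_i^2\psi_i^2\sqrt{t_i(t_i+\Delta)}\big\rangle=\langle f_i^2m_i\varphi(t_i)\rangle . \tag{9}$$

*The bound on $\langle g_i\rangle$.* Put $c=\langle\psi_i^2\rangle$ and $\tau=\langle\psi_i^2t_i\rangle/c$, so that $\bar m=c(1+\tau)$. Taking $f=\mathbf 1$ in (9) and applying Cauchy–Schwarz gives
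$$\bar d\le c\sqrt{\tau(\tau+\Delta)}=\bar m\,\varphi(\tau).$$
Hence $\tau\ge\theta(\bar d/\bar m)$. The claim follows from $\langle g_i\rangle\ge1/c=(1+\tau)/\bar m$.

*The bound on $\langle\sqrt{m_it_i}\rangle$.* Take $f_i=m_i^{-1/4}$. By the AM–GM inequality with weights $w_{ij}/(N\bar d)$, the left side of (9) is at least
$$\bar d\exp\Big(-\frac{\langle d_i\ln m_i\rangle}{2\bar d}\Big).$$
The function $x\mapsto x\ln(2+\eta-x)$ is concave on $[0,1]$, so $\langle d_i\ln m_i\rangle\le\bar d\ln\bar m$. Therefore
$$\bar d/\sqrt{\bar m}\le\langle\sqrt{m_i}\,\varphi(t_i)\rangle . \tag{10}$$

Let $H(x)=\max_{0\le x'\le x}\varphi(x'^2)$. The right side of (6) is concave in $q\in[0,1]$, so its running maximum is concave and nondecreasing in $q$. Also $q=x/\sqrt{1+x^2}$ is concave and increasing in $x\ge0$. Hence $H$ is concave, and $H(0)=0$.

The weights $\sqrt{m_i}/(N\sqrt{\bar m})$ sum to at most one. We place the missing weight at $0$ and apply Jensen's inequality to (10), which gives
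$$\frac{\bar d}{\bar m}\le\frac{\langle\sqrt{m_i}\,H(\sqrt{t_i})\rangle}{\sqrt{\bar m}}\le H\Big(\frac{\langle\sqrt{m_it_i}\rangle}{\sqrt{\bar m}}\Big).$$
Thus some $x'\le\langle\sqrt{m_it_i}\rangle/\sqrt{\bar m}$ has $\varphi(x'^2)\ge\bar d/\bar m$. This means $x'^2\ge\theta(\bar d/\bar m)$, which proves the claim. ∎

### A.5 Proof of Lemma 8

Attach $\Delta-|N_i|$ half-loops of weight zero to each node $i$. A half-loop is a directed loop that is its own reverse. The universal cover is now the $\Delta$-regular tree.

Fix $\xi>0$. Let $f_i$ be the unit vector on this tree that is proportional to $(\Delta-1)^{-\ell/2}$ at distance $\ell\le\ell_0$ from $\tilde\imath$ and vanishes farther out. Before normalization, its squared norm is $1+\ell_0\Delta/(\Delta-1)$. The sum of its squared differences across edges is $\ell_0\Delta(1-(\Delta-1)^{-1/2})^2+\Delta$. For large $\ell_0$, the ratio of the second quantity to the first is at most $\Delta(1-\rho+\xi)$.

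Each directed edge is the last edge of exactly $(\Delta-1)^\ell$ non-backtracking walks of length $\ell+1$. So, averaged over $i$, the tree edges between distances $\ell$ and $\ell+1$ from $\tilde\imath$ have mean weight $\bar d/\Delta$. The weighted Dirichlet energies of the $f_i$ therefore have mean at most $(1-\rho+\xi)\bar d$.

By Markov's inequality, at least $N\xi/(1+\xi)$ agents have energy at most $(1+\xi)(1-\rho+\xi)\bar d$. Since degrees are bounded, two of them are at distance greater than $2\ell_0+1$ once $N$ is large in terms of $\xi$ and $\Delta$.

For these two agents, let $\hat f_i(j)$ be the norm of $f_i$ restricted to the lifts of $j$. Then $\|\hat f_i\|=1$. The lifts of an edge match the lifts of its two endpoints, so the reverse triangle inequality bounds $\hat f_i^TL\hat f_i$ by the energy of $f_i$. The two vectors have disjoint supports with no edge between them. The Courant–Fischer theorem gives $\lambda_2\le(1+\xi)(1-\rho+\xi)\bar d$. ∎

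## Appendix B: Proof of Theorem 1

*The regular tree.* Give every edge of the $\Delta$-regular tree weight $u/\Delta$, where $u\in(0,1]$. Then $\|\tilde A\|=\rho u<u$ and $\|\tilde P\|<1$. Lemma 3 therefore applies with the constant values $m=u$ and $m=2-u$.

By symmetry $t_{ij}=t/\Delta$, so (3) and (4) give $mg=1+t$ and $ug=\sqrt{t(t+\Delta)}$. Hence $t=\theta(u/m)$, which equals $1/(\Delta-2)$ for $m=u$ and $\theta_u$ for $m=2-u$. The resolvent calculation of Appendix A.2, with $z=1$, gives
$$2\sum_k\|\tilde P^k\tilde a\|^2=\mathcal X(u),\qquad2\sum_k\|\tilde P^k\tilde\chi\|^2=\mathcal Y(u). \tag{11}$$
By the spectral theorem, $F(u)=\int J_u\,d\mu$, where
$$J_u(x)=\frac{\sigma^2u^2x^2+s^2}{1-(1-u+ux)^2}=\frac{\sigma^2u^2x^2+s^2}2\Big(\frac1{u(1-x)}+\frac1{2-u(1-x)}\Big).$$
Expanding the product gives four terms, each convex in $u$. The term $s^2/(2u(1-x))$ is strictly convex and diverges as $u\to0$. So $u^*$ exists and is unique.

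*Part (b).* For the uniform design on $\mathcal H_N$, diagonalizing (2) gives $e_{ss}=\frac1N\sum_{\ell\ge2}J_{u^*}(x_\ell)$. The function $J_{u^*}$ is continuous on a neighborhood of $[-\rho,\rho]$. Lemma 1 then gives $e_{ss}\to F(u^*)$.

*Part (a).* Set $\eta=N^{-1/3}$, so that $2/(\eta N)=2\eta^2$. Implied constants depend only on $\Delta,\sigma,s,\beta$. We may assume that $N$ is large and that $e_{ss}\le F(u^*)+1$. Then (1) and Lemma 4 give $\langle g_i^+\rangle=O(1)$.

By Lemma 5, $\bar\psi$ is bounded away from zero, $\bar\psi^2\le2$, and $\Phi(y)\ge1-O(\eta)$. The last bound gives $y\ge y_*-O(\eta)$. Define
$$u_0=\bar\psi^2(1+y_*^2),\qquad u=\min\{u_0,\bar d\}\in(0,\beta].$$
By (5), $\bar d\ge u_0-O(\eta)$. Hence $u=u_0-O(\eta)$, and $u$ is bounded away from zero. Lemma 5 now yields
$$\Big\langle\sqrt{m_i^+t_i^+}\Big\rangle^2\ge\frac u{\Delta-2}-O(\eta),\qquad\langle g_i^+\rangle\ge\frac{\Delta-1}{(\Delta-2)u}-O(\eta).$$

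By (7), both $\theta(x)$ and $\theta(x)/x$ are increasing. So $(2-u)\theta_u$ increases with $u$, and $(1+\theta_u)/(2-u)$ has derivative at least $1/4$. Since $\theta$ is Lipschitz and $\bar d\ge u$, Lemma 6 yields
$$\Big\langle\sqrt{m_i^-t_i^-}\Big\rangle^2\ge(2-u)\theta_u-O(\eta),\qquad\langle g_i^-\rangle\ge\frac{1+\theta_u}{2-u}+\frac{\bar d-u}4-O(\eta).$$

Lemma 4 and the triangle inequality in $\mathbb R^2$ give
$$\langle\sqrt{X_i}\rangle\ge\Big(\Big\langle\sqrt{m_i^+t_i^+}\Big\rangle^2+\Big\langle\sqrt{m_i^-t_i^-}\Big\rangle^2\Big)^{1/2}-\sqrt2\,\eta .$$
Thus $\langle\sqrt{X_i}\rangle^2\ge\mathcal X(u)-O(\eta)$, and Lemma 7 gives $\langle\sigma_i^2X_i\rangle\ge\sigma^2\mathcal X(u)-O(\eta)$. Lemma 4 also gives $\langle Y_i\rangle\ge\mathcal Y(u)+(\bar d-u)/4-O(\eta)$. Substituting in (1),
$$e_{ss}\ge F(u)+\frac{s^2}8(\bar d-u)-O(\eta). \tag{12}$$
Since $F(u)\ge F(u^*)$ and $\bar d\ge u$, this proves (a). ∎

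## Appendix C: Proof of Theorem 2

We keep the notation of Appendix B and take $m=m^+$. Limits of quantities indexed by $i$ are in probability, for a uniformly random agent $i$.

*Degrees and weights.* By (12) and the uniqueness of $u^*$, the numbers $u$, $u_0$ and $\bar d$ all tend to $u^*$. Equation (5) reads
$$\bar d+\eta-u_0=\bar\psi^2(y^2-y_*^2)+\operatorname{Var}(\psi_i)+\operatorname{Var}(\psi_i\sqrt{t_i}).$$
The left side tends to zero, and $y\ge y_*-o(1)$. So all three terms on the right tend to zero. It follows that
$$\psi_i^2\to\frac{u^*}{1+y_*^2},\qquad t_i\to y_*^2,\qquad d_i\to u^* .$$
Because degrees are bounded, these limits hold simultaneously at all agents within any fixed distance of $i$. By (4),
$$\sum_{j\in N_i}\sqrt{t_{ij}(1+t_{ij})}=\sum_{j\in N_i}\frac{w_{ij}}{\psi_i\psi_j}\to1+y_*^2=\sqrt{y_*^2(y_*^2+\Delta)} .$$

Pad $(t_{ij})_{j\in N_i}$ with zeros to a vector of length $\Delta$. The left side is a strictly concave symmetric function of this vector. On the simplex with coordinate sum $y_*^2$, its maximum is the right side, and this is attained only at the center. By compactness, all $\Delta$ coordinates tend to $y_*^2/\Delta$. Hence $|N_i|=\Delta$ with probability tending to one, and $w_{ij}\to u^*/\Delta$ for every $j\in N_i$.

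*Privacy parameters.* Each ball of fixed radius around $\tilde\imath$ now converges to the corresponding ball in the uniformly weighted regular tree. Apply the first claim of Lemma 4 to finitely many terms of (2), let the number of terms grow slowly, and use (11). This gives a set $W$ of $(1-o(1))N$ agents on which, uniformly,
$$X_i\ge\mathcal X(u^*)-o(1),\qquad Y_i\ge\mathcal Y(u^*)-o(1).$$
Since $e_{ss}\to F(u^*)$, equation (1) forces $\frac1N\sum_{i\in W}\sigma_i^2\le\sigma^2+o(1)$. Together with Lemma 7, this gives
$$\frac1N\sum_{i\in W}\Big(\frac{\sigma_i}\sigma-\frac\sigma{\sigma_i}\Big)^2\le2+o(1)-\frac{2|W|}N\to0 .$$
So $\sigma_i\to\sigma$. Since $\kappa^{-1}$ is continuous, $\epsilon_i\to\epsilon$. ∎

## Appendix D: Proof of Theorem 4

Put $r=p/(p+2)\le\frac12$, so that $(1-r)/r=2/p$.

### D.1 Lower Bounds

Take $m=m^+$ and $\eta=N^{-1/3}$. Since $R$ has nonnegative entries, Lemmas 3 and 4 give
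$$X_i\ge\tilde a_i^TR\tilde a_i-2\eta^2\ge\sum_jw_{ij}^2g_j-2\eta^2 . \tag{13}$$
We have $m_jg_j\ge1$ by (3), and $g_j\le1/\eta$ because $M-\tilde A\succeq\eta I$. Therefore
$$g_j\ge\tfrac12,\qquad d_j\sqrt{g_j}\ge g_j^{-1/2}-\sqrt\eta . \tag{14}$$

*Part (a).* The sum in (13) has at most $\Delta$ terms, so its $r$th power is at least $\Delta^{r-1}\sum_jw_{ij}^{2r}g_j^r$. Because $2r\le1$, we have $\sum_iw_{ij}^{2r}\ge d_j^{2r}$. Using (14) and then Jensen's inequality,
$$\langle X_i^r\rangle\ge\Delta^{r-1}\big\langle(d_j\sqrt{g_j})^{2r}\big\rangle-o(1)\ge\Delta^{r-1}\langle g_j\rangle^{-r}-o(1),$$
uniformly over designs. Hölder's inequality gives $\langle X_i^r\rangle\le\langle X_i/\epsilon_i^2\rangle^r\langle\epsilon_i^p\rangle^{1-r}$, so $\langle X_i/\epsilon_i^2\rangle\ge\langle X_i^r\rangle^{1/r}/\epsilon^2$. Since $\sigma_i\ge bK_\delta/\epsilon_i$ and $Y_i\ge g_i-2\eta^2$,
$$e_{ss}\ge\frac12\Big(\frac{b^2K_\delta^2\,\Delta^{-2/p}}{\epsilon^2\langle g_j\rangle}+s^2\langle g_j\rangle\Big)-o(1)\ge\frac{bK_\delta}\epsilon\,s\,\Delta^{-1/p}-o(1).$$
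This proves (a). It also proves the lower bound in (b), because $\sigma\epsilon\to bK_\delta$ as $\epsilon\to0$.

*Part (c).* We have $\sum_iw_{ij}^2\ge d_j^2/|N_j|$ and $\langle|N_j|\rangle\le2\zeta$. By (13), Cauchy–Schwarz, (14) and Jensen's inequality,
$$\langle X_i\rangle\ge\Big\langle\frac{d_j^2g_j}{|N_j|}\Big\rangle-o(1)\ge\frac{\langle d_j\sqrt{g_j}\rangle^2}{2\zeta}-o(1)\ge\frac1{2\zeta\langle g_j\rangle}-o(1).$$
The claim follows from (1) and the AM–GM inequality, as in (a).

### D.2 The Construction

*Topology.* Set
$$c=\Delta-3\ge2,\qquad\Lambda=c^{1/r-1/2}\ge c^{3/2},\qquad h=\lceil2/r\rceil\ge4 .$$
Take a $3$-regular *core* on $n_0$ nodes whose unweighted algebraic connectivity is at least $1/10$. Lemma 1 provides one for all large even $n_0$, since $3-2\sqrt2>1/10$. Make each core node the root of a complete $c$-ary tree of height $h$. Leaves have level $0$ and roots have level $h$.

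The maximum degree is $\Delta$, and the number of edges is $N+n_0/2\le(1+1/\Delta)N$. The fraction of agents at level $\ell$ is at most $c^{-\ell}$ and does not depend on $n_0$.

Give base weight $\Lambda^\ell$ to the edges between levels $\ell$ and $\ell+1$, and base weight $\Lambda^h$ to the core edges. Let $L_0$ be the resulting Laplacian and $a_i^0$ the adjacency columns. Write $\|f\|_*^2=f^TL_0^\dagger f$. By Thomson's principle, this is the least energy $\sum_e(\text{flow on }e)^2/(\text{weight of }e)$ of a flow with divergence $\Pi f$.

*Energy estimates.* Let $\nu$ be the uniform probability vector on the roots. Spreading each root's mass evenly over its own tree puts flow at most $1/n_0$ on each edge. So $\|\nu\|_*^2\le N/n_0^2\to0$ as $n_0\to\infty$. By the triangle inequality, up to $o(1)$ we may therefore bound $\|f\|_*^2$, for the nonnegative vectors $f$ below, by routing $f$ to $(\mathbf 1^Tf)\nu$.

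We send all mass up to the roots and then equalize it in the core. The second step has energy at most $10\Lambda^{-h}(\mathbf 1^Tf)^2$. A unit mass at level $\ell$ thus has total energy at most
$$\sum_{j=\ell}^{h-1}\Lambda^{-j}+10\Lambda^{-h}\le12\Lambda^{-\ell}.$$
Treating the first edge separately for a leaf, we get $\|\chi_i\|_*^2\le1+12/\Lambda+o(1)$ for all $i$. We also get $\|a_i^0\|_*^2\le\alpha_i+o(1)$, where $\alpha_i$ depends only on the level of $i$, as follows.

- At level $0$, the vector $a_i^0$ is a unit mass at level $1$. We take $\alpha_i=12/\Lambda$.
- At level $1\le\ell<h$, moving the children's masses to $i$ has energy $c\Lambda^{\ell-1}$. Moving them on to the parent has energy $c^2\Lambda^{\ell-2}$. The parent then holds mass at most $2\Lambda^\ell$, and routing it has energy at most $48\Lambda^{\ell-1}$. These steps use disjoint edges, so we take $\alpha_i=(c+\sqrt c+48)\Lambda^{\ell-1}$.
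- At level $h$, the total mass is at most $4\Lambda^h$, and the energy is at most $c\Lambda^{h-1}+160\Lambda^h$. We take $\alpha_i=161\Lambda^h$.

Since $\Lambda^r/c=c^{-r/2}$ and $hr/2\ge1$,
$$\langle\alpha_i^r\rangle\le12^rc^{r/2-1}+\frac{(c+\sqrt c+48)^r}{c\,(1-c^{-r/2})}+\frac{161^r}c=:Z .$$
The middle term dominates as $\Delta\to\infty$, so $Z/\Delta^{r-1}\to1$.

*Privacy parameters and scaling.* Choose
$$\epsilon_i=\epsilon\,\big(\alpha_i^r/\langle\alpha_j^r\rangle\big)^{1/p}.$$
Then $\langle\epsilon_i^p\rangle=\epsilon^p$ and $\epsilon^2\langle\alpha_i/\epsilon_i^2\rangle=\langle\alpha_i^r\rangle^{1/r}\le Z^{1/r}$. The ratios $\epsilon_i/\epsilon$ take finitely many values, which do not depend on $n_0$ or $\epsilon$. Hence $\sigma_i\epsilon_i/(\sigma\epsilon)\to1$ uniformly as $\epsilon\to0$.

Multiply all base weights by
$$\omega=\frac s\sigma\,(1+12/\Lambda)^{1/2}Z^{-1/(2r)} .$$
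This tends to zero with $\epsilon$, so the design is $p$-admissible for small $\epsilon$. Every nonzero eigenvalue $\lambda$ of $L_0$ is at most $8\Lambda^h$. Thus $2\sum_k(1-\omega\lambda)^{2k}=(1+O(\omega))/(\omega\lambda)$, uniformly in $n_0$. By (2),
$$X_i\le(1+O(\omega))\,\omega\,\|a_i^0\|_*^2,\qquad Y_i\le(1+O(\omega))\,\omega^{-1}\|\chi_i\|_*^2 .$$
We substitute in (1), let $n_0\to\infty$, and then let $\epsilon\to0$. This gives
$$\limsup_{\epsilon\to0}\frac{E_p(\epsilon)}{\sigma s}\le(1+12/\Lambda)^{1/2}Z^{1/(2r)}=:C_{p,\Delta}\,\Delta^{-1/p}.$$
Since $(r-1)/(2r)=-1/p$, we have $C_{p,\Delta}\to1$ as $\Delta\to\infty$. ∎

## References

[1] C. Hawkins and M. Hale, Differentially private formation control: Privacy and network co-design, arXiv:2205.13406.

[2] C. Hawkins and M. Hale, Differentially private formation control, IEEE Conference on Decision and Control, 2020.

[3] J. Le Ny and G. J. Pappas, Differentially private filtering, *IEEE Trans. Automat. Control* 59 (2014).

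[4] E. Nozari, P. Tallapragada and J. Cortés, Differentially private average consensus: Obstructions, trade-offs, and optimal algorithm design, *Automatica* 81 (2017).

[5] M. Papachristou and M. A. Rahimian, Differentially private distributed estimation and learning, arXiv:2306.15865.

[6] Y. Ma, S. Spurgeon, T. Li and B. Chen, To what extent can inherent communication noise guarantee privacy in distributed cooperative control?, arXiv:2607.25564.

[7] L. Xiao, S. Boyd and S.-J. Kim, Distributed average consensus with least-mean-square deviation, *J. Parallel Distrib. Comput.* 67 (2007).

[8] B. Bamieh, M. R. Jovanović, P. Mitra and S. Patterson, Coherence in large-scale networks: Dimension-dependent limitations of local feedback, *IEEE Trans. Automat. Control* 57 (2012).

[9] A. Jadbabaie and A. Olshevsky, Scaling laws for consensus protocols subject to noise, arXiv:1508.00036.

[10] Y. Yazıcıoğlu, W. Abbas and M. Shabbir, Structural robustness to noise in consensus networks: Impact of degrees and distances, fundamental limits, and extremal graphs, arXiv:1908.11308.

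[11] J. R. Johnson and M. Walters, Optimal resistor networks, arXiv:2206.08095.

[12] K. Aomoto, Algebraic equations for Green kernel on a tree, *Proc. Japan Acad. Ser. A* 64 (1988).

[13] J. Garza-Vargas and A. Kulkarni, Spectra of infinite graphs via freeness with amalgamation, arXiv:1912.10137.

[14] S. Hoory, N. Linial and A. Wigderson, Expander graphs and their applications, *Bull. Amer. Math. Soc.* 43 (2006).

[15] A. Nilli, On the second eigenvalue of a graph, *Discrete Math.* 91 (1991).

[16] N. Srivastava and L. Trevisan, An Alon–Boppana type bound for weighted graphs and lowerbounds for spectral sparsification, arXiv:1707.06364.

[17] B. D. McKay, The expected eigenvalue distribution of a large regular graph, *Linear Algebra Appl.* 40 (1981).

[18] J. Friedman, A proof of Alon's second eigenvalue conjecture and related problems, *Mem. Amer. Math. Soc.* 195 (2008).
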